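\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\reg}[1]{\mathsf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\artanh}{artanh}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\title{Convergence Temperatures of Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the possible sets of sampling temperatures at which a single-layer, attention-only transformer can fail to converge. Blumer et al.\ showed that this set is bounded and can be non-empty. We show that a set occurs if and only if it is a bounded countable union of closed sets. Uniform attention, with one fixed vocabulary size and hidden dimension, already produces all of them. For example, there is a transformer with rational weights whose token frequencies converge almost surely at a temperature in $(0,1)$ exactly when that temperature is irrational, and no transformer in the model does the opposite. We also show that the least valid temperature threshold can be an uncomputable number, and that no algorithm approximates it.
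\end{abstract}

\section{Introduction}

In this paper we ask how the long-run behavior of one fixed transformer depends on its sampling temperature. \citet{blumer} proved that the empirical token distribution $P_t$ converges almost surely once the temperature $\tau$ exceeds a threshold depending on the weights. They also gave a three-token transformer that does not converge at low temperature. Their results leave open what happens below the threshold: \textsl{at which set of temperatures can a transformer fail to converge?}

Call $\tau$ a \emph{failure temperature} if, with positive probability, $P_t$ has no limit. Write $D$ for the set of failure temperatures; it does not depend on the prompt. Raising the temperature weakens the feedback from the history, so one might hope to sharpen the threshold theorem by showing that $D$ is an interval, or a finite union of intervals, with endpoints that can be computed from the weights. For the single-layer, attention-only model of \citet{blumer}, our main result (Theorem~\ref{thm:main}) says exactly how far the theorem can be sharpened:
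\begin{quote}
\emph{A set $D\subset(0,\infty)$ is the failure set of some transformer if and only if it is bounded and is an $F_\sigma$ set, that is, a countable union of closed sets.}
\end{quote}
Thus $D$ can be a Cantor set or the set of rationals in $(0,1)$, but it cannot be the set of irrationals in $(0,1)$. A transformer can converge almost surely at every rational temperature and still fail at Lebesgue-almost every temperature in $(0,1)$.

\paragraph{Restricting the Failure Set.}
We first prove necessity, for arbitrary attention weights. We show that, apart from finitely many temperatures, every equilibrium of the limiting ODE is hyperbolic. A curve of non-hyperbolic equilibria would make the logits algebraic over their own exponentials, which a theorem of \citet{ax} forbids. When all equilibria are hyperbolic, the process can converge only by being trapped at a sink, and trapping survives a small change of temperature. The probability of convergence is therefore lower semicontinuous outside a finite set, and $D$ is $F_\sigma$.

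The same argument shows that the temperatures at which convergence has probability \emph{zero} form a finite union of points and intervals. So ``with positive probability'' cannot be replaced by ``almost surely'' in our main result.

\paragraph{Prescribing the Failure Set.}
We then prove sufficiency. We build a transformer whose token frequencies measure the sampling temperature and run a program on the measured value. The program can run forever exactly when $\tau\in D$. While it runs, a clock keeps the frequencies moving. If it halts, they converge.

There are three difficulties. First, one set of weights has to work at a continuum of temperatures, including arbitrarily small ones, so we can control the coefficients of the ODE only approximately. We store data as ratios of small coordinates that decay at exactly the same rate, which makes the coefficient errors cancel. Second, sampling is noisy. On the time scale $s\approx\log t$ the noise decays exponentially, and we let the data decay more slowly. Third, for $\tau\notin D$ we need convergence with probability one, although any finite stretch of tokens can corrupt the computation. We make both the clock and the program recover from arbitrary states, or else shut down.

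A general $F_\sigma$ set is encoded in one real parameter. If the set has a computable description, all the weights can be rational. This gives the uncomputability of the threshold $\tau_c=\sup D$. These are worst-case results: the vocabulary is very large, and the $n$th step of the program occurs only after doubly exponentially many tokens.

\subsection{Background}

We use the single-layer model of \citet[Section~2]{blumer}. The vocabulary $\Sigma$ has size $V\ge2$, and the weights are $\Ein,\Eout\in\R^{V\times d}$ and $W_Q,W_K,W_V\in\R^{d\times d}$. For tokens $u,w$ and a distribution $P\in\Delta^{V-1}$, put
\[
s_{u,w}=\frac{\langle \Ein[u]W_Q,\Ein[w]W_K\rangle}{\sqrt d},
\qquad
o_u(P)=\frac{\sum_w P(w)e^{s_{u,w}}\Ein[w]W_V}{\sum_w P(w)e^{s_{u,w}}}.
\]
The logits are $\ell_{u,w}(P)=\langle o_u(P),\Eout[w]\rangle$, and $M_P$ is the stochastic matrix with $M_P(u,w)\propto\exp(\ell_{u,w}(P)/\tau)$. After a non-empty prompt, $x_{t+1}$ is drawn from $M_{P_t}(x_t,\cdot)$, where $P_t$ is the empirical distribution of $x_1,\dots,x_t$. We write $\F_t$ for the history and $\pi^*(P)$ for the stationary distribution of $M_P$. Unless we say otherwise, ``transformer'' refers to this model.

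Fix a prompt, let $p(\tau)=\Pr[P_t\text{ converges}]$, and define
\[
D=\{\tau>0:p(\tau)<1\},\qquad D_0=\{\tau>0:p(\tau)=0\}.
\]
Neither set depends on the prompt. Indeed, the token counts and the last token form a Markov chain, every finite continuation has positive probability, and every token appears infinitely often a.s. So all sufficiently late states reached from one prompt are also reachable from any other.

We use two results of \citet[Lemma~1 and Theorem~4]{blumer}. Almost surely, if $P_t$ converges, then its limit is an equilibrium of the ODE $P'=\pi^*(P)-P$. For all sufficiently large $\tau$, $P_t$ converges a.s.; that is, $D$ is bounded.

\paragraph{Stochastic Approximation.}
Let $s_t=\sum_{j\le t}1/j=\log t+O(1)$. Differential equations for piecewise linear paths are understood away from the breakpoints. The following quantitative form of the ODE method \citep{benaim} lets us argue one sample path at a time.

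\begin{lemma}\label{lem:forced}
Let $Y_t$ be a bounded adapted process with
\begin{equation}\label{eq:sa}
Y_{t+1}=Y_t+\frac{f(Y_t)+\xi_{t+1}+O(1/t)}{t+1},
\end{equation}
where $f$ is Lipschitz, the $\xi_t$ are bounded martingale differences, and all bounds are deterministic. Put $R_t=\sum_{j>t}\xi_j/j$, and let $Y(s)$ be the piecewise linear path with $Y(s_t)=Y_t+R_t$. Let $Q_T$ be the event that $\|R_t\|\le t^{-1/3}$ for all $t\ge T$. Then $\Pr[Q_T\mid\F_T]\ge1-o(1)$ as $T\to\infty$, some $Q_T$ occurs a.s., and on $Q_T$,
\[
Y'(s)=f(Y(s))+O(e^{-s/3})\qquad(s\ge s_T).
\]
The error terms depend only on the dimension and the bounds in the hypothesis.
\end{lemma}
\begin{proof}
For $t\ge T$, Azuma's inequality gives $\Pr[\|R_t\|>t^{-1/3}\mid\F_T]\le C\exp(-t^{1/3}/C)$, which is summable. On $(s_t,s_{t+1})$ the path has slope $f(Y_t)+O(1/t)$, and on $Q_T$ it is within $O(t^{-1/3})$ of $Y_t$.
\end{proof}

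The next lemma says that noise does not cancel a signal exactly. It is a variant of the arguments of \citet{pemantle} and \citet{brandiere} for avoiding unstable equilibria. We need a version in which the rest of the system is not assumed to converge.

\begin{lemma}\label{lem:nonzero}
Let $Y_t$ be an adapted process in a Euclidean space, let $A_t$ be adapted matrices, and let $\mathcal E_t\in\F_t$. Suppose that on $\mathcal E_t$, with deterministic constants,
\[
Y_{t+1}=Y_t+\frac{A_tY_t+\xi_{t+1}+O(1/t)}{t+1},\qquad \|A_t\|,\|\xi_{t+1}\|\le C,
\]
\[
\E[\xi_{t+1}\mid\F_t]=0,\qquad \E[\|\xi_{t+1}\|^2\mid\F_t]\ge1/C,\qquad \langle A_tv,v\rangle\ge-\tfrac14\|v\|^2\ \text{ for all }v.
\]
Put $\Pi_{T,t}=(I+\frac{A_{t-1}}{t})\cdots(I+\frac{A_T}{T+1})$. Almost surely, if $\mathcal E_t$ holds for all large $t$, then for every large $T$ the vector $\Pi_{T,t}^{-1}Y_t$ has a nonzero limit as $t\to\infty$.
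\end{lemma}
\begin{proof}
Fix $T_0$. From the first $t\ge T_0$ at which $\mathcal E_t$ fails, continue the process with $A_t=0$, no remainder, and independent noise $\pm v$ for a unit vector $v$. Taking a union over $T_0$, we may therefore assume that $\mathcal E_t$ holds for all $t\ge T_0$.

The last hypothesis gives $\|(I+\frac{A_t}{t+1})v\|\ge(1-\frac1{4(t+1)})\|v\|$, so $\|\Pi_{T,t}^{-1}\|=O((t/T)^{1/4})$. Also $\|\Pi_{T,t}\|\le e^C$ for $t\le2T$. Since $\Pi_{T,j}$ is $\F_{j-1}$-measurable, the martingale series $N=\sum_{j>T}\Pi_{T,j}^{-1}\xi_j/j$ converges, and
\[
W_T:=\lim_{t\to\infty}\Pi_{T,t}^{-1}Y_t=Y_T+N+O(1/T).
\]
Condition on $\F_T$. The terms with $j\le2T$ give $\E\|N\|^2\ge c/T$ for a constant $c>0$, and Burkholder's inequality gives $\E\|N\|^4=O(T^{-2})$. Hence
\[
\E\|Y_T+N\|^2\ge\|Y_T\|^2+c/T,\qquad \E\|Y_T+N\|^4=O\bigl((\|Y_T\|^2+1/T)^2\bigr).
\]
By the Paley--Zygmund inequality, $\|Y_T+N\|^2\ge c/(2T)$ with probability at least a constant $c'>0$. Thus $\Pr[W_T\ne0\mid\F_T]\ge c'$ for large $T$. The event $\{W_T\ne0\}$ is the same for all $T\ge T_0$, so L\'evy's zero--one law shows that it has probability one.
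\end{proof}

\paragraph{Exponential Algebra.}
A set is \emph{definable} if it is described by a first-order formula over $\R$ using real constants, $+$, $\times$, $<$, and $\exp$. We use two known theorems.

(E1) The projection to the first coordinate of a definable subset of $\R\times\R^n$ is a finite union of points and intervals. If this projection is infinite, the set contains the graph of a real-analytic function on an open interval. This follows from o-minimality and analytic cell decomposition \citep{wilkie,dries}.

(E2) Let $y_1,\dots,y_k$, with $k\ge1$, be real-analytic functions on an interval, such that no nontrivial rational linear combination of them is constant. Then $\R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\R$ \citep{ax}.

\section{Arbitrary Single-Layer Transformers}\label{sec:upper}

In this section we fix any transformer and show that its failure set is $F_\sigma$. Write $f_\tau(P)=\pi^*(P)-P$. This vector field is analytic near the simplex, and we extend it smoothly to the affine hull. An equilibrium is \emph{hyperbolic} if the Jacobian of $f_\tau$, on the tangent space of the simplex, has no eigenvalue with zero real part. It is a \emph{sink} if all real parts are negative.

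\subsection{Limiting Dynamics}

We first remove the dependence on the last token. As in \citet{blumer}, we use the Poisson equation of the frozen chain.

\begin{lemma}\label{lem:poisson}
There is an adapted process $Y_t=P_t+O(1/t)$ satisfying \eqref{eq:sa} with $f=f_\tau$. The conditional covariance of $\xi_{t+1}$ is uniformly positive definite on the tangent space. All bounds are uniform for $\tau$ in a compact subset of $(0,\infty)$.
\end{lemma}
\begin{proof}
Let $g_P(x)=\sum_{k\ge0}(M_P^k(x,\cdot)-\pi^*(P))$. Since $M_P$ is positive, $g_P$ is smooth in $(P,\tau)$, and
\[
g_P(x)-(M_Pg_P)(x)=\mathbf e_x-\pi^*(P),
\]
where $\mathbf e_x$ is the point mass at $x$. Put
\[
Y_t=P_t+\frac{(M_{P_t}g_{P_t})(x_t)}t,\qquad \xi_{t+1}=g_{P_t}(x_{t+1})-(M_{P_t}g_{P_t})(x_t).
\]
Substituting $P_{t+1}-P_t=(\mathbf e_{x_{t+1}}-P_t)/(t+1)$ gives \eqref{eq:sa}.

Let $v$ be a unit tangent vector. If $\langle v,g_P(x)\rangle$ were constant in $x$, then $v$ would be orthogonal to every $\mathbf e_x-\pi^*(P)$, and these span the tangent space. As all transitions are possible, $\langle v,\xi_{t+1}\rangle$ has positive conditional variance. Compactness makes the bound uniform.
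\end{proof}

\begin{lemma}\label{lem:local}
Let $P^*$ be a hyperbolic equilibrium at temperature $\tau_0$.
\begin{enumerate}
\item If $P^*$ is not a sink, then $\Pr_{\tau_0}[P_t\to P^*]=0$.
\item If $P^*$ is a sink, there are neighborhoods $U$ of $P^*$ and $J$ of $\tau_0$ such that, on $\{P_T\in U\}$,
\[
\textstyle\Pr_\tau[P_t\text{ converges}\mid\F_T]\ge1-o(1)\qquad(T\to\infty),
\]
uniformly in the history and in $\tau\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the stable manifold theorem, the local stable manifold is the zero set of a smooth submersion $\psi$ into $\R^k$, where $k\ge1$. By invariance, $D\psi\cdot f_{\tau_0}$ vanishes on this set. It therefore equals $A(P)\psi(P)$ for a smooth matrix function $A$, and the eigenvalues of $A(P^*)$ are the unstable eigenvalues. Choose an inner product on $\R^k$ in which $\langle A(P)v,v\rangle\ge0$ for $P$ near $P^*$. While $Y_t$ is near $P^*$, Taylor's formula gives
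\[
\psi(Y_{t+1})=\psi(Y_t)+\frac{A(Y_t)\psi(Y_t)+D\psi(Y_t)\xi_{t+1}+O(1/t)}{t+1}.
\]
Lemma~\ref{lem:nonzero} applies, and here $\|\Pi_{T,t}^{-1}\|\le1$. So if $Y_t$ stays near $P^*$, then a.s.\ $\liminf\|\psi(Y_t)\|>0$.

(ii) The sink continues to a sink $P^*(\tau)$ for nearby $\tau$. There are an inner product, a ball around $P^*$, an interval $J$ around $\tau_0$, and $c>0$ such that
\[
\langle f_\tau(P),P-P^*(\tau)\rangle\le-c\|P-P^*(\tau)\|^2
\]
on the ball for all $\tau\in J$. Let $U$ be the open concentric ball of one tenth the radius, and shrink $J$ so that $P^*(\tau)\in U$. If $T$ is large, $P_T\in U$, and $Q_T$ occurs, then the path of Lemma~\ref{lem:forced} stays in the larger ball and converges to $P^*(\tau)$.
\end{proof}

\subsection{Jacobian}

We next show that Lemma~\ref{lem:local} covers every equilibrium, except at finitely many temperatures. No genericity assumption on the weights is needed.

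\begin{lemma}\label{lem:hyperbolic}
The set $S$ of temperatures at which some equilibrium is not hyperbolic is finite.
\end{lemma}
\begin{proof}
The set of pairs $(\tau,P)$ with $P$ a non-hyperbolic equilibrium is definable. If $S$ is infinite, (E1) gives an analytic curve $P(\tau)$ of such equilibria on an interval. We work in the field of quotients of analytic functions on this interval. Put
\[
y_{u,w}(\tau)=\ell_{u,w}(P(\tau))/\tau,\qquad \mathbb K=\R(e^{y_{u,w}}:u,w\in\Sigma).
\]
The stationary distribution of a positive stochastic matrix is a rational function of its entries. Hence $\pi^*(P)=\Psi(\ell(P)/\tau)$, where $\Psi(y)$ and its partial derivatives are rational functions of the $e^{y_{u,w}}$. The equilibrium equation $P=\Psi(y)$ shows that the coordinates of $P(\tau)$ lie in $\mathbb K$.

The map $\ell$ is rational, with no poles on the simplex. So $\ell_{u,w}(P(\tau))\in\mathbb K$. In the coordinates $P(1),\dots,P(V-1)$, the matrix
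\[
G=\tau\,D\pi^*(P)=D\Psi(y)\,D\ell(P)
\]
also has entries in $\mathbb K$. By non-hyperbolicity, at each $\tau$ this real matrix has eigenvalues $\tau(1\pm i\beta)$ for some real $\beta$, possibly zero. Their sum is $2\tau$, and so
\[
\det(2\tau I-G\otimes I-I\otimes G)=0.
\]
This is a monic equation for $2\tau$ over $\mathbb K$. Thus the function $\tau$ is algebraic over $\mathbb K$, and therefore so is every $y_{u,w}$.

Choose a maximal subfamily $y_1,\dots,y_k$ of the $y_{u,w}$ that is linearly independent over $\mathbb Q$ modulo constants. Every $e^{y_{u,w}}$ is algebraic over $\R(e^{y_1},\dots,e^{y_k})$, so $\mathbb K$ has transcendence degree at most $k$. If $k=0$, the nonconstant function $\tau$ is algebraic over $\R$, which is impossible. If $k\ge1$, then $\mathbb K(y_1,\dots,y_k)$ has transcendence degree at most $k$, contradicting (E2).
\end{proof}

We can now prove the main result of this section.

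\begin{theorem}\label{thm:upper}
For every transformer, $D$ is a bounded $F_\sigma$ set, and $D_0$ is a finite union of points and intervals.
\end{theorem}
\begin{proof}
Let $\tau_0\notin S$. Its equilibria are isolated, hence finite in number. By Lemma~\ref{lem:local}(i), $p(\tau_0)$ is the probability of converging to a sink. Let $U$ be the union of the neighborhoods in Lemma~\ref{lem:local}(ii). By Fatou's lemma, $\liminf_T\Pr_{\tau_0}[P_T\in U]\ge p(\tau_0)$. For $\tau$ near $\tau_0$,
\[
\textstyle p(\tau)\ge\Pr_\tau[P_T\in U]-o(1)\qquad(T\to\infty),
\]
uniformly in $\tau$. For fixed $T$, the probability on the right is continuous in $\tau$. Hence $\liminf_{\tau\to\tau_0}p(\tau)\ge p(\tau_0)$.

Each set $\{\tau\notin S:p(\tau)\le1-1/n\}$ is therefore relatively closed in the open set $(0,\infty)\setminus S$, and so is $F_\sigma$. The set $D$ is the union of these sets and a finite set. Its boundedness is the theorem of \citet{blumer}.

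For $\tau\notin S$, we have $p(\tau)>0$ if and only if there is a sink, because every neighborhood of a sink is reached with positive probability at every large time. The existence of a sink is a definable condition, so (E1) gives the claim about $D_0$.
\end{proof}

\section{Temperature-Testing Machine}\label{sec:machine}

We now begin the converse. In this section we describe a discrete machine that receives a number $\theta\in[0,1]$ and can run forever exactly when $\theta$ lies in a given $F_\sigma$ set $E\subset[0,1]$. From here on, $\|\cdot\|$ is the maximum norm or its induced operator norm.

Every $F_\sigma$ subset of $\R$ has the form $\bigcup_{k\ge1}(\R\setminus\bigcup_{i\ge1}I_{k,i})$ with bounded, possibly empty, open intervals $I_{k,i}$. We call the set \emph{effective} if the endpoints can be computed from $(k,i)$ to any precision.

\begin{lemma}\label{lem:tests}
There is a sequence of integer pairs $(j_n,N_n)_{n\ge0}$, with $j_n\ge0$ and $N_n\ge1$, such that for $\theta\in[0,1]$:
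\begin{enumerate}
\item if $\theta\notin E$, then $|N_n\theta-j_n|\le1$ for infinitely many $n$;
\item if $\theta\in E$, then $|N_n\theta-j_n|\ge3$ for all large $n$.
\end{enumerate}
If $E$ is effective, the sequence is computable from its description.
\end{lemma}
\begin{proof}
Define
\[
f_k(x)=\min_{l\le k}\sum_{i\ge1}2^{-i}\min\{1,\operatorname{dist}(x,\R\setminus I_{l,i})\}.
\]
These are $1$-Lipschitz functions with values in $[0,1]$, and their zero sets increase to $E$. Enumerate the triples $(k,N,j)$ with $N$ a power of two and $0\le j\le N$. Output $(j,N)$ if $Nf_k(j/N)\in[4,11]$. Output the dummy pair $(4,1)$ if $Nf_k(j/N)\notin(3,12)$. In the remaining cases output either one; this freedom makes the rule computable when $E$ is effective. The dummy pair always satisfies the inequality in (ii).

If $\theta\notin E$, then for each $k$ there is an $N$ with $Nf_k(\theta)\in[5,10)$. The triple with $j=\lfloor N\theta\rfloor$ outputs $(j,N)$, which proves (i).

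If $\theta\in E$, then $f_k(\theta)>0$ for only finitely many $k$. A triple that outputs a pair with $|N\theta-j|<3$ has $0<Nf_k(\theta)<15$. Only finitely many triples satisfy this, which proves (ii).
\end{proof}

A \emph{sign machine} has a state $\zeta\in\R^m$, whose coordinates we call registers, and a set $H\subset\{\pm1\}^m$ of halting patterns. For each $\sigma\in\{\pm1\}^m$ it has a map
\[
T_\sigma\zeta=L_\sigma\zeta+b_\sigma(\theta),
\]
where $L_\sigma$ is a matrix and $b_\sigma$ is affine in $\theta$. A pattern $\sigma$ is a \emph{reading} of $\zeta$ if $\sigma_i=\sgn\zeta_i$ whenever $|\zeta_i|\ge1/2$. An \emph{$\eta$-run} is a finite or infinite sequence $\zeta_0,\sigma_0,\zeta_1,\sigma_1,\dots$ in which $\sigma_n$ is a reading of $\zeta_n$ and
\[
\|\zeta_{n+1}-T_{\sigma_n}\zeta_n\|\le\eta e^{-n^2}.
\]
We let $B\ge1$ be an integer bound on $\|L_\sigma\|+\|b_\sigma(\theta)\|$ over all $\sigma$ and $\theta\in[0,1]$.

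\begin{lemma}\label{lem:machine}
There is a sign machine with the following properties.
\begin{enumerate}
\item If $\theta\notin E$, then every infinite $\eta$-run, for any $\eta$ and any initial state, has a reading in $H$.
\item If $\theta\in E$, there are $\zeta^*$ and $\eta>0$ such that, in every $\eta$-run starting within $\eta$ of $\zeta^*$, every state has all registers of modulus at least $3/4$ and has sign pattern outside $H$.
\end{enumerate}
The machine depends on $E$ only through one number $\alpha\in[-3,3]$ appearing in the offsets $b_\sigma$. If $E$ is effective, one can instead compute such a machine with rational coefficients.
\end{lemma}
\begin{proof}
We use a counter program, which can compute any computable function \citep{minsky}. A counter with value $k$ is stored as the register $2k-1$, so its sign is a zero test. The current line is stored in registers with values $\pm1$. Each instruction is then an affine map selected by the signs. A pattern that encodes no line acts as an empty instruction.

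If $E$ is effective, the program computes the pairs of Lemma~\ref{lem:tests}. In general it reads them from a string $a_0a_1\cdots$ over $\{\pm1\}$ that lists them in unary. Following \citet{siegelmann}, we store the string in a register with initial value $\alpha=2\sum_ia_i4^{-i}$. This number has sign $a_0$ and modulus in $[4/3,8/3]$, and the map $x\mapsto4x-8\sgn x$ deletes the first symbol.

The registers described so far, together with $\reg{sum},\reg{hi},\reg{lo}$ (initially $1$), are the \emph{work registers}. There are also four \emph{outer registers}: $\reg{start}$, $\reg{skip}$, $\reg{budget}$, and $\reg{left}$. The program first sets a counter $i$ to $0$. While $\reg{skip}$ reads positive, it subtracts $2$ from $\reg{skip}$ and increments $i$. It then repeats the following forever:
\begin{enumerate}[label=\arabic*.]
\item Obtain $(j_i,N_i)$. Set $\reg{sum}:=1$, and add $\theta$ to it $N_i$ times.
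\item In one step, set $\reg{hi}:=(\reg{sum}-1)-j_i+2$ and $\reg{lo}:=(\reg{sum}-1)-j_i-2$.
\item In one step, set $\reg{hi}:=\reg{lo}:=1$. Then increment $i$.
\end{enumerate}
The set $H$ consists of the patterns in which $\reg{hi}$ reads positive and $\reg{lo}$ reads negative.

One step of the machine is as follows. If $\reg{left}$ reads positive, subtract $2$ from it and execute one instruction of the program. Otherwise \emph{restart}: restore all work registers to their initial values, and simultaneously set
\[
\reg{left}:=\reg{budget},\qquad \reg{budget}:=\reg{budget}+2,\qquad \reg{skip}:=\reg{start}.
\]
For a given reading, the new outer registers depend only on the old outer registers, through a $1$-Lipschitz map. The new work registers depend only on the old work registers, through a $B$-Lipschitz map that is constant at a restart.

(i) The errors in a run are summable. Hence $\reg{start}$ is bounded, restarts occur infinitely often, and $\reg{budget}\to\infty$. In particular the gaps between restarts tend to infinity. After a late restart, for any fixed number of steps, the work registers are within $o(1)$ of their error-free values for the same readings. These values have modulus at least $1$, except possibly for $\reg{hi}$ and $\reg{lo}$, which do not affect the control flow. So the program is executed correctly, and its first loop ends with $i\le i_0$, where $i_0$ does not depend on the restart.

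Choose $i\ge i_0$ with $|N_i\theta-j_i|\le1$. This test is reached within a bounded number of steps after every sufficiently late restart. It gives $\reg{hi}\ge1-o(1)$ and $\reg{lo}\le-1+o(1)$, so the reading lies in $H$.

(ii) Choose $k$ with $|N_i\theta-j_i|\ge3$ for all $i\ge k$. Let $\zeta^*$ have the initial work registers, $\reg{start}=\reg{skip}=2k-1$, and $\reg{budget}=\reg{left}=1$. In the error-free run, every register always has modulus at least $1$, and no sign pattern lies in $H$. Moreover $\reg{left}\le n+1$ at step $n$, so an error made at step $n$ is amplified for at most $n+3$ steps before the work registers are restored. As long as an $\eta$-run has the same readings as the error-free run, their distance is therefore at most
\[
\eta B^3+\eta\sum_{n\ge0}B^{n+3}e^{-n^2}.
\]
For small $\eta$ this is at most $1/4$, which forces the next readings to agree as well. Induction completes the proof.
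\end{proof}

\section{Uniform-Attention Transformer}\label{sec:construction}

In this section we build a transformer that runs a given sign machine. It has $W_Q=W_K=0$ and $W_V=I$, as in the examples of \citet{blumer}. Its attention output is then the running mean $o_t=\frac1t\sum_{j\le t}\Ein[x_j]$.

\subsection{Realizable Dynamics}

For $\tau>0$, let $\theta=\theta(\tau)$ be the solution of
\[
\theta=\tfrac12-\tanh(\theta/\tau).
\]
Since $\tau=\theta/\artanh(\frac12-\theta)$, this extends to a computable increasing homeomorphism from $[0,\infty)$ to $[0,\frac12)$. Also $\theta/\tau=\artanh(\frac12-\theta)$ lies in $(0,1)$ and has a positive limit as $\tau\to0$.

A \emph{coefficient} is a continuous function $A(X,\tau)$ on $[-\infty,\infty]^n\times[0,\infty)$ that vanishes for $\tau\ge3$. Then $A/\artanh(\frac12-\theta)$ is a continuous function of $(\tanh X,\theta)\in[-1,1]^n\times[0,\frac12]$, where $\tanh$ acts on each coordinate. Given $\delta>0$, the Weierstrass theorem provides a rational polynomial $q_A$ such that
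\begin{equation}\label{eq:bracket}
[A](X,\tau):=\frac\theta\tau\,q_A(\tanh X,\theta)\quad\text{satisfies}\quad |[A]-A|\le\delta\quad\text{for all $X$ and all $\tau>0$}.
\end{equation}
If $A$ depends only on $\tau$, we choose $[A]$ to depend only on $\tau$. We use the same $[A]$ at every occurrence of $A$.

Let $\Phi(X,\tau)\in\R^n$ be a vector whose entries are finite sums of terms $[A]\cdot q(\tanh X,\theta)$, with $q$ a polynomial. Then $\tau\Phi=F(\tanh X,\theta)$ for a polynomial map $F$ that does not depend on $\tau$.

\begin{lemma}\label{lem:realize}
There is a uniform-attention transformer with $d=n+1$ that has the following properties at every $\tau>0$. Write $o_t=(o_{t,0},\tau X_t)$ and $\theta_t=\frac12-\tanh(o_{t,0}/\tau)$.
\begin{enumerate}
\item We have
\[
X_{t+1}=X_t+\frac{-X_t+F(\tanh X_t,\theta_t)/\tau+\xi_{t+1}}{t+1},
\]
where the $\xi_t$ are bounded martingale differences and each coordinate has conditional variance at least $\tau^{-2}$.
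\item Almost surely, $\theta_t=\theta+O(t^{-1/3})$, and there is a piecewise linear path $X(s)$ with $X(s_t)=X_t+O(t^{-1/3})$ such that, for all large $s$,
\begin{equation}\label{eq:ode}
X'=-X+\Phi(X,\tau)+\nu(s),\qquad\|\nu(s)\|\le e^{-s/4}.
\end{equation}
\item Fix $\tau\le1$ and a prompt. For every large $T$ and every $X^\circ\in[-3,3]^n$, with positive probability $X(s_T)=X^\circ+O(e^{-s_T/3})$ and \eqref{eq:ode} holds for all $s\ge s_T$. The constant does not depend on $T$ or $X^\circ$.
\item If $X(s)$ does not converge, neither does $P_t$. Almost surely, if $X(s)\to0$, then $P_t$ converges to a distribution that depends only on $\tau$.
\end{enumerate}
The vocabulary depends only on $n$ and a bound on the degree of $F$. The weights are rational if the coefficients of $F$ are.
\end{lemma}
\begin{proof}
Define the polynomial map $G(u_0,u)=(\frac12-u_0,F(u,\frac12-u_0))$ on $\R^d$, and let $N\ge1$ bound its degree. A token is an array of signs $b=(b_{i,k})$, with $0\le i\le n$ and $0\le k\le N$. Obtain $\widehat G(b)$ from $G$ by replacing each power $u_i^k$, in each monomial, with $b_{i,1}\cdots b_{i,k}$. Choose an integer $R\ge3+\max_b\|\widehat G(b)\|$, and set
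\[
\Ein[b]_i=\widehat G_i(b)+Rb_{i,0},\qquad \Eout[b]_i=\sum_{k=1}^Nb_{i,k}.
\]
The output softmax factorizes. Given $\F_t$, the signs of the next token are independent; $b_{i,0}$ is fair, and $b_{i,k}$ has mean $\tanh(o_{t,i}/\tau)$ for $k\ge1$. So $\Ein[x_{t+1}]$ has conditional mean $G(\tanh(o_t/\tau))$, and each coordinate has variance at least $R^2$. This gives (i).

Apply Lemma~\ref{lem:forced} to $o_t$, and write the resulting path as $(o_0(s),\tau X(s))$. On $Q_T$,
\[
o_0'=-o_0+\tfrac12-\tanh(o_0/\tau)+O(e^{-s/3}).
\]
The drift vanishes at $\theta$ and has derivative at most $-1$. Hence
\[
|o_0(s)-\theta|\le e^{-(s-s_T)}|o_0(s_T)-\theta|+O(e^{-s/3}).
\]
Substituting this in the other equations gives (ii).

The convex hull of the input embeddings contains $[-3,3]^d$. By rounding convex weights, some continuation of the prompt has $o_T=(\theta,\tau X^\circ)+O(1/T)$. This continuation has positive probability, and $Q_T$ then has conditional probability $1-o(1)$. The preceding estimates now hold from $s_T$ on with uniform constants, which gives (iii).

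Finally, $o_t$ is a linear function of $P_t$. If $X(s)\to0$, then $o_t\to(\theta,0)$, so the next-token distribution converges. By the martingale strong law, $P_t$ a.s.\ has the same limit. This gives (iv).
\end{proof}

\subsection{The Equations}

Fix a sign machine, and put
\[
\mu=\frac{10^{-5}}{2^m(B+1)},\qquad\delta=\mu/10.
\]
The vector $X$ consists of a \emph{power} coordinate $h\in\R$, a clock \emph{hand} $c\in\R^2$, scalar \emph{switches} listed below, and the \emph{data} $Z=(\varepsilon,z,w)\in\R\times\R^m\times\R^m$. The state of the machine will be $z/\varepsilon$, and $w/\varepsilon$ will be a buffer.

Let $\rho(x)$ be $0$ for $x\le\frac12$, $1$ for $x\ge1$, and linear in between. Let $\sat(y)=\max\{-1,\min\{y,1\}\}$. For $k=1,2$, let $\psi_k(\tau)$ be $1$ for $\tau\le k$, $0$ for $\tau\ge k+1$, and linear in between.

Write $|c|$ for the Euclidean length of $c$ and $c^\perp$ for its counterclockwise rotation by a right angle. We measure the angle $\varphi$ of $c$ in units in which a full turn is $600$. For $j=0,\dots,5$, \emph{sector $j$} is the arc $[100j,100j+99]$. In order, the sectors are called
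\[
\text{reset, read, check, compute, pause, copy.}
\]
Let $\beta_j(\varphi)$ be $1$ on sector $j$, $0$ on the other sectors, and linear on the gaps. Each switch $y$ has a \emph{seed} $S_y$ and a \emph{control} $C_y\in[0,1]$:
\begin{center}
\begin{tabular}{lll}
\toprule
Switch & Seed & Control\\
\midrule
timer $y_0$ & $0$ & $\beta_0+\beta_2+\beta_4$\\
timer $y_1$ & $0$ & $\beta_1+\beta_3+\beta_5$\\
latch $r_i$, for $1\le i\le m$ & $\tanh\varepsilon\,\tanh z_i$ & $\beta_1+\beta_2+\beta_3+\beta_4$\\
gate $g_\sigma$, for $\sigma\in\{\pm1\}^m$ & $\tanh^2\varepsilon$ & $\beta_3\chi_\sigma$\\
gate $g_*$ & $\tanh^2\varepsilon$ & $\beta_5$\\
\bottomrule
\end{tabular}
\end{center}
Here $\chi_\sigma=\prod_i\rho(\sigma_ir_i)$, which is nonzero for at most one $\sigma$. A switch is \emph{on} if its control is $1$ and \emph{off} if its control is $0$.

Let $\lambda_j(\varphi)$ be the tent function of height $1$ and radius $1$ centered at the midpoint of sector $j$. Define
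\begin{align*}
v&=1-2\sum_j\lambda_j(\varphi)\bigl(1-\rho(|y_{j\bmod2}|)\bigr),\\
\Omega&=\rho(2h)\,\rho(2|c|)\,\bigl(1-\rho(|c|/8)\bigr)\,\psi_2(\tau),\\
\Gamma&=3\,\Omega\,\rho(h/2)\,\rho(|c|)\,\psi_1(\tau)\Bigl(1-\beta_2+\beta_2\sum_{\sigma\notin H}\chi_\sigma\Bigr),\\
\Lambda&=0.999\,\psi_2(\tau).
\end{align*}
Thus $v$ is an angular velocity that holds the hand in each sector until that sector's timer has grown. The cutoff $\Omega$ equals $1$ when $h\ge\frac12$, $\frac12\le|c|\le4$, and $\tau\le2$. The gain $\Gamma\in[0,3]$ sustains the power. In the check sector, it vanishes unless the latches show a non-halting pattern.

We apply Lemma~\ref{lem:realize} to the following $\Phi$:
\begin{align*}
\Phi_h&=[\Gamma]\tanh h,\\
\Phi_c&=\Bigl[\frac{\Omega}{\tanh h}\Bigl(\frac{2c}{|c|}+\frac{2\pi}{600}\,v\,c^\perp\Bigr)\Bigr]\tanh h,\\
\Phi_y&=\Bigl[\Omega\,(8C_y-6)\frac{\sat y}{\tanh y}\Bigr]\tanh y+[\Omega]\,S_y\qquad\text{for each switch }y,\\
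\Phi_\varepsilon&=[\Lambda]\tanh\varepsilon,\\
\Phi_z&=[\Lambda]\tanh z+[\mu\Omega]\tanh g_*\,(\tanh w-\tanh z),\\
\Phi_w&=[\Lambda]\tanh w+[\mu\Omega]\sum_\sigma\tanh g_\sigma\,\bigl(L_\sigma\tanh z+b_\sigma(\theta)\tanh\varepsilon-\tanh w\bigr).
\end{align*}
All square brackets here denote the approximation \eqref{eq:bracket}, taken coordinatewise for $\Phi_c$. The bracketed expressions are coefficients: $\Omega$ vanishes for $h\le\frac14$ and for $|c|\notin(\frac14,8)$, and $\sat y/\tanh y$ extends continuously to $[-\infty,\infty]$.

For $\tau\le2$, put $\gamma=1-[\Lambda](\tau)\in[0.0009,0.0011]$. This decay rate depends on $\tau$, but it is the same for all data coordinates. The terms involving gates have total size at most $(\mu+\delta)2^m(B+1)\|Z\|\le0.1\gamma\|Z\|$. Applying \eqref{eq:ode} to a coordinate of largest modulus therefore gives, almost everywhere,
\begin{equation}\label{eq:data}
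\|Z\|'\le-0.9\gamma\|Z\|+e^{-s/4}.
\end{equation}

Let $\tau\le2$ and $K\ge1$. An interval of $s$-time is \emph{regular}, with constant $K$, if throughout it \eqref{eq:ode} holds, every switch lies in $[-4,4]$, and
\[
1\le h\le4,\qquad1\le|c|\le3,\qquad\|Z\|\le Ke^{-0.9\gamma s},\qquad|\varepsilon|\ge e^{-\gamma s}/K.
\]
It is \emph{late} if its left endpoint exceeds a sufficiently large constant. In statements about regular intervals, this constant and the implied constants depend only on the transformer, $\tau$, and $K$.

If $h\ge1$ and $\Gamma=0$, then $h'\le-0.9h$ at late times. Since $4e^{-1.8}<1$,
\begin{equation}\label{eq:power}
\text{while $1\le h\le4$, the gain $\Gamma$ cannot vanish throughout a late interval of length $2$.}
\end{equation}

\begin{lemma}\label{lem:dichotomy}
For every $\tau>0$ and every prompt, almost surely either $X(s)\to0$, or $\tau<2$ and some half-line is regular for some $K$.
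\end{lemma}
\begin{proof}
Suppose that $\tau\ge2$, or that $h\le1$ at arbitrarily late times. In the second case $h$ eventually stays at most $1$, since $\Gamma=0$ for $h\le1$. In both cases $\Gamma$ is eventually zero, so $h\to0$, and then $\Omega$ is eventually zero. From then on every bracket except $[\Lambda]$ has modulus at most $\delta$. This gives $\|\Phi\|\le0.9991\|X\|$, and so $X\to0$.

Otherwise $\tau<2$ and $h>1$ at all late times. Since $\Gamma\le3$, eventually $h\le4$. A switch with $|y|\ge3.5$ has $|y|'\le-3.5+2+1+2\delta+e^{-s/4}<-0.4$, so eventually all switches lie in $[-4,4]$. By \eqref{eq:power}, $|c|>\frac12$ at some late time. The radial equation is
\[
|c|'=-|c|+2\Omega+\text{an error of size at most }2(\delta+e^{-s/4}),
\]
with $\Omega=1$ for $\frac12\le|c|\le4$. So $|c|$ enters $[1,3]$ and stays there. The bound on $Z$ follows from \eqref{eq:data}.

It remains to bound $|\varepsilon|$ from below. By Lemma~\ref{lem:realize}(i), the discrete coordinate $\varepsilon_t$ satisfies the recursion of Lemma~\ref{lem:nonzero} with the bounded scalar
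\[
A_t=-1+\frac{\theta_t\,q_\Lambda(\theta_t)}\tau\cdot\frac{\tanh\varepsilon_t}{\varepsilon_t}=-\gamma+O(t^{-1.8\gamma}).
\]
Take $\mathcal E_t=\{A_t\ge-\frac14\}$. For large $T$, the product $t^\gamma\Pi_{T,t}$ has a positive limit. Hence $t^\gamma\varepsilon_t$ a.s.\ has a nonzero limit, and Lemma~\ref{lem:realize}(ii) transfers the bound to the path.
\end{proof}

\subsection{Clock Dynamics}

In a regular interval, $\Omega=1$. Each switch therefore satisfies
\begin{equation}\label{eq:switch}
y'=a(s)y+f(s)+\nu_y(s),
\end{equation}
with \emph{input} $f=[\Omega]S_y=O(e^{-1.8\gamma s})$. The rate $a$ is within $\delta$ of $-1+(8C_y-6)\sat(y)/y$. As $|y|\le4$,
\[
-8\le a\le1.1\ \text{ always},\qquad a\le-2.4\ \text{ when off},\qquad a\ge0.9\ \text{ when on and }|y|\le1.
\]
We call $[s,\bar s]$ \emph{wide} if $\bar s\ge1.05s$. We call the input \emph{strong} if $f\ge\varepsilon^2/8$.

\begin{lemma}\label{lem:switch}
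The following hold in a late regular interval. They also hold with $(y,f)$ replaced by $(-y,-f)$.
\begin{enumerate}
\item If $y$ is off on a wide interval $[s,\bar s]$, then $y(\bar s)=O(e^{-1.8\gamma\bar s})$. If its input is also strong there, then $y(\bar s)\ge e^{-3\gamma\bar s}$.
\item The inequality $y(s)\ge e^{-3\gamma s}$ persists while the input is strong. If it holds at the start of a wide interval on which $y$ is on and the input is strong, then $y\ge1$ at the end.
\item While $y$ is on, it rises from any value in $[\frac12,1]$ to $1$ within time $2$, and the inequality $y\ge1$ persists.
\end{enumerate}
\end{lemma}
\begin{proof}
At late times a strong input gives $f+\nu_y\ge e^{-2\gamma s}/(9K^2)$.

(i) Solve \eqref{eq:switch} by variation of constants. The initial value contributes at most $4e^{-2.4(\bar s-s)}\le4e^{-\bar s/10}$ in modulus. The input and noise contribute $O(e^{-1.8\gamma\bar s})$. If the input is strong, their integrand is positive, and the last unit of time alone contributes at least $e^{-8}e^{-2\gamma\bar s}/(9K^2)$.

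(iii) When $y$ is on and $\frac12\le y\le1$, we have $y'\ge0.4$.

(ii) At $y=e^{-3\gamma s}$ we have $y'\ge-8e^{-3\gamma s}+e^{-2\gamma s}/(9K^2)>0$. When $y$ is on and $0<y\le1$, we have $y'\ge0.9y$. So $y$ reaches $1$ within time $3\gamma s/0.9<0.05s$, and (iii) keeps it there.
\end{proof}

In a late regular interval, $|\varphi'-v|\le0.1$, and $v=1$ except near the midpoints of the sectors. Thus the hand crosses the ends of sectors only in the forward direction. A \emph{phase} is the time interval of one visit to a sector. A complete phase lasts at least $90$, and the gap between consecutive phases lasts at most $2$. A phase starting at time $s$ is \emph{long} if it lasts at least $s/5$.

\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item Suppose two consecutive phases in a late regular interval start at $s$ and $s^+$, and have lengths $l\ge90$ and $l^+$. Then $l^+/s^+\ge\min\{1.4\,l/s,\,1/5\}$.
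\item Almost surely, if a half-line is regular, then it contains infinitely many phases, and all but finitely many are long.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $y$ be the timer of the second phase, and put $\bar s=s+l$. This timer is off during the first phase, so $|y(\bar s)|\le4e^{-2.4l}+e^{-\bar s/4}$. For $u\ge0$ it follows that
\[
|y(\bar s+u)|\le6\exp\bigl(1.1u-\min\{2.4l,\bar s/4\}\bigr).
\]
While $|y|\le\frac12$, we have $v=-1$ at the midpoint of the second sector, and the hand cannot pass it. Therefore
\[
l^+\ge\frac{\min\{2.4l,\bar s/4\}-\log12}{1.1}-2\ge\min\{2l,s^+/5\}.
\]
Now use $s^+\le s+2l$ and the inequality $2x/(1+2x)\ge\min\{1.4x,1/5\}$ for $x>0$.

(ii) Suppose a late phase never ends, so that its timer $y$ is on forever. If $|y|$ reaches $1$, it stays at least $1$. Then $v=1$ throughout the sector and the phase ends, a contradiction. So $|y|<1$ forever, and $a(s)\ge0.9$.

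Since timers have zero seed, the discrete coordinate $y_t$ satisfies the recursion of Lemma~\ref{lem:nonzero} with a bounded scalar $A_t$. By Lemma~\ref{lem:realize}(ii), $A_t-a(s_t)\to0$. Taking $\mathcal E_t=\{A_t\ge\frac12\}$ shows that a.s.\ on this event $|y_t|\to\infty$, which is impossible. Hence every phase ends a.s., and (i) shows that the phases are eventually long.
\end{proof}

\subsection{Register Dynamics}

Put $\zeta=z/\varepsilon$ and $\omega=w/\varepsilon$, and write $G_*=[\mu\Omega]\tanh g_*$ and $G_\sigma=[\mu\Omega]\tanh g_\sigma$. In a regular interval, $\|\zeta\|$ and $\|\omega\|$ are $O(e^{0.1\gamma s})$. Replacing $\tanh Z$ by $Z$ in the data equations and dropping $\nu$ makes an error of $O(e^{-2.7\gamma s})$. When we differentiate the ratios, the common decay rate $\gamma$ cancels, and this error is multiplied by $O(e^{1.1\gamma s})$. Thus
\begin{equation}\label{eq:ratio}
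\zeta'=G_*(\omega-\zeta)+O(e^{-\gamma s}),\qquad
\omega'=\sum_\sigma G_\sigma(T_\sigma\zeta-\omega)+O(e^{-\gamma s}).
\end{equation}
We call a gate \emph{closed} when it obeys the bound $O(e^{-1.8\gamma s})$ of Lemma~\ref{lem:switch}(i). The term of a closed gate can be absorbed in the error in \eqref{eq:ratio}. A gate with value at least $1$ has $G\ge\mu/2$.

Consider a late regular interval that begins with a reset phase and in which every completed phase is long. Number the revolutions of the hand by $n=0,1,\dots$. If the $n$th reset phase starts at time $s$, put $a_n=1.05s$ and $\zeta_n=\zeta(a_n)$. The next lemma shows that each revolution executes one step of the machine. Its assertions concern times that lie in the interval.

\begin{lemma}\label{lem:cycle}
\begin{enumerate}
\item If $|\zeta_{n,i}|\ge\frac12$, then $\sgn(\zeta_{n,i})\,r_i\ge1$ from the end of the $n$th read phase to the end of the $n$th pause phase.
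\item The $\zeta_n$ are the states of an $\eta$-run with no reading in $H$. Here $\eta=(1+\|\zeta(a_0)\|+\|\omega(a_0)\|)\cdot o(1)$ as $a_0\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
A long phase starting at $s$ is divided at $1.05s$ into two wide intervals. Every gate has a strong input at all times and is off during reset phases. By Lemma~\ref{lem:switch}, all gates are closed at $a_n$ and remain closed while they are off. They also satisfy $g\ge e^{-3\gamma s}$ from $a_0$ on, so $G_*,G_\sigma\ge0$.

\emph{Reset and read.} The gate $g_*$ is off until the end of the pause phase. By \eqref{eq:ratio},
\begin{equation}\label{eq:hold}
\zeta(s)=\zeta_n+O(e^{-\gamma a_n})\quad\text{from $a_n$ to the end of the pause phase.}
\end{equation}
If $|\zeta_{n,i}|\ge\frac12$, then during this time the input $f$ of the latch $r_i$ satisfies
\[
\sgn(\zeta_{n,i})f\ge(1-\delta)\bigl(\tfrac12-o(1)\bigr)\varepsilon^2\ge\varepsilon^2/8.
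\]
The latches are off in the reset phase, and on from the start of the read phase to the end of the pause phase. Apply Lemma~\ref{lem:switch}(i) to the second part of the reset phase, (ii) through the end of the read phase, and (iii) afterwards. This proves assertion (i).

\emph{Check.} Now assume that $a_{n+1}$ lies in the interval. By \eqref{eq:power}, at some time in the first two units of the check phase, $\chi_\sigma>0$ for some $\sigma\notin H$. Then $\sigma_ir_i>\frac12$ for every $i$, so $\sigma$ is a reading of $\zeta_n$ by assertion (i). Put $\sigma_n=\sigma$. By Lemma~\ref{lem:switch}(iii), $\chi_\sigma=1$ from the end of the check phase to the end of the pause phase. Hence $g_\sigma$ is on during the compute phase, while every $g_{\sigma'}$ with $\sigma'\ne\sigma$ is off on all of $[a_n,a_{n+1}]$.

\emph{Compute and pause.} By Lemma~\ref{lem:switch}(ii), $g_\sigma\ge1$ on the second part of the compute phase, which lasts at least $0.15a_n$. The integral of $G_\sigma$ over this part is at least $\mu a_n/20$. Put $M_n=1+\|\zeta(a_n)\|+\|\omega(a_n)\|$. From $a_n$ to the end of the pause phase, \eqref{eq:ratio} and \eqref{eq:hold} give
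\[
\omega'=-G_\sigma\bigl(\omega-T_\sigma\zeta_n-O(e^{-\gamma a_n})\bigr)+O(e^{-\gamma s}).
\]
Since $G_\sigma\ge0$ and $\mu/20\le\gamma$, variation of constants shows that at the end of the pause phase, however long the phases last,
\begin{equation}\label{eq:buffer}
\|\omega-T_\sigma\zeta_n\|=O(M_ne^{-\mu a_n/20}).
\end{equation}
By then $g_\sigma$ is closed again, and it stays off until $a_{n+1}$. So \eqref{eq:buffer} remains true until $a_{n+1}$.

\emph{Copy.} In the same way, the integral of $G_*$ over the copy phase is at least $\mu a_n/20$. The first equation in \eqref{eq:ratio}, together with \eqref{eq:hold} and \eqref{eq:buffer}, gives
\[
\|\zeta_{n+1}-T_\sigma\zeta_n\|=O(M_ne^{-\mu a_n/20}).
\]
These estimates imply $M_{n+1}\le CM_n$ for a constant $C$. Six long phases give $a_{n+1}\ge2a_n$. After enlarging $C$, the error at step $n$ is at most $M_0C^{n+1}\exp(-\mu2^na_0/20)$. This is at most $\eta e^{-n^2}$ for all $n$, with $\eta=M_0\cdot o(1)$.
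\end{proof}

\section{Convergence and Non-Convergence}

Let $D\subset(0,1]$ be an $F_\sigma$ set. Apply Lemma~\ref{lem:machine} to $E=\theta(D)$, and build the transformer of Section~\ref{sec:construction} from the resulting machine. We show that its failure set is $D$.

\begin{lemma}\label{lem:converge}
If $\tau\in(0,\infty)\setminus D$, then from every prompt $P_t$ converges a.s.\ to a distribution that depends only on $\tau$.
\end{lemma}
\begin{proof}
Suppose that $X(s)$ does not tend to $0$. By Lemmas~\ref{lem:dichotomy} and~\ref{lem:clock}, outside a null event there is a late regular half-line with infinitely many phases, all of them long. We may start it at a reset phase. Lemma~\ref{lem:cycle}(ii) gives an infinite run with no reading in $H$. Since $\theta(\tau)\notin E$, this contradicts Lemma~\ref{lem:machine}(i). So $X(s)\to0$ a.s., and Lemma~\ref{lem:realize}(iv) applies.
\end{proof}

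\begin{lemma}\label{lem:diverge}
If $\tau\in D$, then from every prompt $P_t$ fails to converge with positive probability.
\end{lemma}
\begin{proof}
Take $\zeta^*$ and $\eta$ from Lemma~\ref{lem:machine}(ii). Let $T$ be large, and write $s^\circ=s_T$. Let $X^\circ$ have all switches zero and
\[
h=3,\qquad|c|=2,\qquad\varphi=1,\qquad\varepsilon=e^{-\gamma s^\circ},\qquad z=w=\varepsilon\zeta^*.
\]
We work on the positive-probability event of Lemma~\ref{lem:realize}(iii). Let $s^\dagger\le\infty$ be the first time after $s^\circ$ at which $h=2$.

We first check that the interval from $s^\circ$ to $s^\dagger$ is regular, with $K$ independent of $T$. The bounds on $h$, $|c|$, and the switches persist as in Lemma~\ref{lem:dichotomy}, and the bound on $Z$ follows from \eqref{eq:data}. Moreover,
\[
(e^{\gamma s}\varepsilon)'=e^{\gamma s}\,O(|\varepsilon|^3+e^{-s/4})=O(e^{-1.7\gamma s}),
\]
so $e^{\gamma s}\varepsilon=1+o(1)$ throughout, as $T\to\infty$.

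Regard $s^\circ$ as the start of a reset phase. Its timer satisfies $|y_0(s^\circ+u)|\le2e^{1.1u-s^\circ/4}$, so this phase cannot end before $1.2s^\circ$. By Lemma~\ref{lem:clock}(i), every completed phase is long. The gates start at $O(e^{-s^\circ/3})$ and are off until $a_0$, so they are closed during that time. By \eqref{eq:ratio}, both $\zeta(a_0)$ and $\omega(a_0)$ are $\zeta^*+o(1)$, if $a_0\le s^\dagger$.

For large $T$, Lemma~\ref{lem:cycle}(ii) therefore shows that the $\zeta_n$ with $a_n\le s^\dagger$ form an $\eta$-run starting within $\eta$ of $\zeta^*$. By Lemma~\ref{lem:machine}(ii), their registers have modulus at least $3/4$, and their sign patterns lie outside $H$.

Any time at which $\beta_2>0$ lies between the end of a read phase and the start of the next compute phase. At such a time, Lemma~\ref{lem:cycle}(i) gives $\sum_{\sigma\notin H}\chi_\sigma=1$. Hence $\Gamma=3$ throughout our interval. But then $h'>0$ whenever $h$ is close to $2$, because $(3-\delta)\tanh2>2.8$. So $s^\dagger=\infty$.

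By Lemma~\ref{lem:clock}(ii), a.s.\ on our event the hand revolves forever in the annulus $1\le|c|\le3$. Thus $X(s)$ does not converge, and neither does $P_t$.
\end{proof}

By L\'evy's zero--one law, for each $\tau\in D$ there are also prompts from which the probability of non-convergence is arbitrarily close to one. We can now state the full characterization.

\begin{theorem}\label{thm:main}
There are absolute constants $V_0$ and $d_0$ such that the following are equivalent for a set $D\subset(0,\infty)$.
\begin{enumerate}
\item $D$ is a bounded $F_\sigma$ set.
\item $D$ is the failure set of a single-layer, attention-only transformer without positional encodings.
\item $D$ is the failure set of such a transformer with $V=V_0$, $d=d_0$, $W_Q=W_K=0$, and $W_V=I$, whose limit at each $\tau\notin D$ is deterministic and independent of the prompt.
\end{enumerate}
If $D$ is effective and bounded, then from its description and an upper bound one can compute a transformer as in \textup{(iii)} with rational weights, where now $V$ and $d$ may depend on $D$.
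\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:upper}. Assume (i). Multiplying $\Eout$ by a positive integer multiplies the failure set by that integer, so we may assume $D\subset(0,1]$. Lemmas~\ref{lem:converge} and~\ref{lem:diverge} then give the required transformer.

The machine depends on $D$ only through $\alpha\in[-3,3]$. So $m$, $H$, $B$, all the brackets, and a bound on the degree of $F$ can be fixed in advance. This fixes $V$ and $d$.

If $D$ is effective, so is $\theta(D)$, because the restriction of $\theta$ to $[0,1]$ extends to a computable increasing homeomorphism of $\R$. We then use the rational machine of Lemma~\ref{lem:machine}. The functions approximated in \eqref{eq:bracket} are computable on a compact box, so the polynomials $q_A$ can be computed, for example by rounding Bernstein polynomials. Lemma~\ref{lem:realize} gives rational weights.
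\end{proof}

The least valid threshold in the theorem of \citet{blumer} is at least $\tau_c=\sup D$, where $\sup\emptyset=0$. For the transformers in (iii), it equals $\tau_c$.

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item Some transformer with rational weights converges a.s.\ at $\tau\in(0,1)$ exactly when $\tau$ is irrational. No transformer does so exactly when $\tau$ is rational.
\item Some transformer with rational weights converges a.s.\ at every rational temperature, while almost every $\tau\in(0,1)$ is a failure temperature.
\item For each integer $b\ge1$, no algorithm distinguishes transformers with rational weights and $D=\emptyset$ from those with $D=(0,b]$. For some fixed transformer with rational weights, $\tau_c$ is not a computable number.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The rationals in $(0,1)$ form an effective $F_\sigma$ set. By the Baire category theorem, the irrationals in $(0,1)$ are not $F_\sigma$.

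(ii) Enumerate the rationals as $q_1,q_2,\dots$, and take
\[
D=\bigcup_{k\ge1}\Bigl([0,1]\setminus\bigcup_{i\ge1}(q_i-2^{-k-i},q_i+2^{-k-i})\Bigr).
\]

(iii) Given a Turing machine, let $D$ be the union of the intervals $[1/k,b]$ over those $k\ge1$ for which it halts within $k$ steps. This set is effective. It equals $(0,b]$ if the machine halts, and it is empty otherwise. For the last claim, take $D=(0,x)$, where $x$ is an uncomputable limit of a computable increasing sequence of positive rationals.
\end{proof}

Our transformers also belong to the multi-layer class of \citet[Section~3]{blumer}. Their keys are zero, so RoPE has no effect. Their empirical cache distribution is the image of $P_t$ under $x\mapsto(0,\Ein[x])$, and its mean is $(0,o_t)$. Hence every bounded $F_\sigma$ set is also a failure set for convergence of the cache in that class.

\section{Related Work}

\paragraph{Long-run generation and logit dynamics.}
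The closest work is \citet{blumer}, from which we take the model, the limiting ODE, and the boundedness of $D$. With uniform attention the process is a form of stochastic fictitious play with logit responses \citep{hofbauer}. \citet{wang} gives sharp spectral conditions for high-temperature stability of affine logit systems. \citet{jones} finds chaotic temperatures interleaved with periodic windows in a deterministic loop that feeds expected embeddings back into a pretrained model. We know of no earlier characterization of the temperatures at which sampled generation converges. The local arguments in Lemmas~\ref{lem:forced}--\ref{lem:local} are adaptations of standard ones \citep{benaim,pemantle,brandiere}.

\paragraph{Prescribed and uncomputable phase diagrams.}
\citet{kqw} and \citet{kq} construct potentials on shift spaces with phase transitions at prescribed countable sets of temperatures. \citet{bausch} construct quantum spin systems with uncomputable phase diagrams, and \citet{purcell} place a phase transition at Chaitin's constant. The idea of letting an embedded machine read the continuous parameter appears in these last two works. Here the parameter is the sampling temperature of a model with finitely many weights, and the construction is matched by a necessary condition.

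\paragraph{Computation by flows.}
Iterating a map with two alternately updated banks of variables goes back to \citet{branicky}. Storing an oracle in a real weight is due to \citet{siegelmann}. The slowing of our clock is modeled on attracting heteroclinic cycles \citep{may}, and \citet{bournez} also builds an autonomous clock from timers. \citet{korda} uses a clocked simulation to show that Lyapunov stability of polynomial vector fields is undecidable. \citet{andrade} simulate Turing machines with replicator dynamics. \citet{hirota} obtains noncomputable basin probabilities for those dynamics, using a clock of geometrically growing scale to make errors summable. These systems are deterministic. Our simulation must also work at a continuum of temperatures and recover from the states that sampling can produce. Persistent noise limits analog computation on a bounded state space \citep{maass}; this obstruction does not apply here because the step size tends to zero.

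\paragraph{Expressive power of transformers.}
Turing machine simulations by transformers with chain of thought are known, for example those of \citet{merrill} and \citet{jiang}. There the individual generated tokens record the steps of the computation. In our model every token has probability bounded away from zero at every step, and the computation is carried by the frequencies.

\section{Conclusion}

For single-layer, attention-only transformers, the failure sets are exactly the bounded $F_\sigma$ sets. Beyond the existence of a temperature threshold, this topological condition is therefore the only general restriction on where convergence is certain. By contrast, the temperatures at which convergence has probability zero always form a finite union of points and intervals.

The construction applies to the larger multi-layer class, but our proof of necessity does not, since it uses logits that are rational functions of a finite-dimensional state. We leave open whether depth or MLPs allow failure sets that are not $F_\sigma$, and how small the vocabulary in Theorem~\ref{thm:main} can be.

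\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or formally verified.

\end{document}
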